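\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Re}{\operatorname{Re}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Linear Statistics for Quantum Graphs with Few Independent Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
We ask how many vertices of a quantum graph must scatter independently for its eigenvalues to fluctuate like those of a random matrix. We work on the complete graph with loops, $N$ vertices and equal edge lengths. Independent Haar unitaries are placed at $p$ vertices, and all other vertices share one further Haar unitary. For test functions with compactly supported Fourier transform and non-zero integral, we find the asymptotic variance of linear spectral statistics for all $1\leq p\leq N$ and all scales $N^{-2}\lesssim\eta\ll1$. It agrees with that of the Gaussian Unitary Ensemble if and only if $p\gg N\eta^{2/3}$. In particular, for $N^{-2}\lesssim\eta\ll N^{-3/2}$, a range which includes the mean level spacing, resampling a single vertex changes the variance from its Poisson value to its random matrix value.
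\end{abstract}

\section{Introduction}

A quantum graph describes waves that travel freely along the edges of a network and are scattered by a unitary matrix at each vertex. Since the work of Kottos--Smilansky \cite{KSm}, these systems have been a testing ground for the conjecture of Bohigas--Giannoni--Schmit \cite{BGS} that classical chaos leads to random matrix spectral statistics. Without time-reversal symmetry, the expected statistics are those of the Gaussian Unitary Ensemble (GUE).

Chaotic classical dynamics is not enough when all vertices are alike. Severini--Tanner \cite{ST} placed the same scattering matrix at every vertex of a complete graph, and observed numerically either Poisson or random matrix statistics according to how its rows and columns are matched with edges. At the other extreme is the ensemble of Kottos--Schanz \cite{KSc}, in which every vertex has its own Haar unitary.

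A convenient measure of the difference is the variance of a linear statistic $\sum_{j}h((k_{j}-\lambda)/\eta)$, a smoothed count of the eigenvalues $k_{j}$ in a window of width $\eta$. For Poisson statistics it grows with the number of eigenvalues in the window, while for the GUE it stays bounded. Maltsev--Osman \cite{MO} proved that the Kottos--Schanz ensemble on a complete graph of degree $N$ has the GUE variance for $N^{-1/2}\ll\eta\ll1$; the level spacing is of order $N^{-2}$. They also noted that the variance diverges on the equilateral complete graph with loops if all vertices share one Haar unitary. To connect the two cases they simulated a mixed model, in which $p$ vertices are independent and the others share a unitary \cite[Sections 6.2 and 6.3]{MO}. We know of no rigorous results on this model for $0<p<N$.

Our question is how few independent vertices suffice at a given scale, and in particular whether one is ever enough. A walk meets an independent vertex about once in $\tau=N/p$ steps, and the scale $\eta$ probes closed walks of length $\eta^{-1}$. This suggests the condition $p\gg N\eta$.\footnote{This heuristic is recorded in a comment in the source file of \cite{MO}.} For $N^{-2}\lesssim\eta\ll1$ and test functions with compactly supported Fourier transform, we show that this condition does give the GUE variance \emph{conditionally} on the shared unitary. However, the conditional mean has fluctuations of its own. If $\int h\neq0$, the full variance is that of the GUE precisely under the stronger condition
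\begin{align}
p\gg N\eta^{2/3}.
\end{align}
Thus one vertex is enough when $\eta\ll N^{-3/2}$, although it controls only a fraction $1/N$ of the directed edges. We also find the variance at and below the threshold.

When $p=0$, two steps of the evolution form the tensor square of a Haar unitary, so the mixed model resembles a pair of weakly coupled chaotic systems. Tensor products of two independent Haar unitaries have Poisson local statistics \cite{TSKZZ}, and the effect of a weak coupling by random phases has been studied in the physics literature \cite{STLKB,FK}. In particular, Fritzsch--Kieler \cite{FK} find a term of the form $n^{2}e^{-\gamma n}$ in the form factor at short times $n$, and extrapolate their formula to longer times. A term of the same shape is responsible for our threshold when $p\to\infty$. For bounded $p$ it is replaced by one with a power-law tail. A rigorous transition between integrable and chaotic statistics, for a different model built from coupled Wigner blocks, is due to Stone--Yang--Yin \cite{SYY}.

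Section \ref{s:results} contains the model and the two theorems. In Section \ref{s:trace} we split the variance in two by the trace formula and compute one part exactly. The theorems are proved in Sections \ref{s:proof1} and \ref{s:proof2}, and Section \ref{s:remarks} discusses some special cases.

\section{Main Results}\label{s:results}

We consider the complete graph with loops on the vertices $1,\dots,N$, with all edges of length one. Its directed edges are the $N^{2}$ pairs $(i,j)$.

\begin{definition}[Mixed model, Section 6.3 in \cite{MO}]
Let $0\leq p\leq N$ and let $U_{0},U_{1},\dots,U_{p}$ be independent Haar matrices in $\textup{U}(N)$. Vertex $v$ carries $U^{(v)}=U_{v}$ if $v\leq p$, and $U^{(v)}=U_{0}$ otherwise. Set
\begin{align}
S_{(i,j),(k,l)}=\delta_{jk}U^{(j)}_{il}.
\end{align}
The \textbf{eigenvalues} $k_{j}$ of the graph are the real zeros of $\det(1-e^{ik}S)$, counted with multiplicity.
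\end{definition}

Throughout, $h$ is a fixed continuous real function with $h(x)=O(x^{-2})$ at infinity, whose Fourier transform $\hat{h}(x)=\frac{1}{2\pi}\int h(u)e^{iux}\diff u$ has compact support. For $\lambda\in\mathbb{R}$ and $\eta>0$ let
\begin{align}
\mc{L}=\sum_{j}h\left(\frac{k_{j}-\lambda}{\eta}\right),\qquad
\mc{V}_{\rm GUE}=2\int_{0}^{\infty}\min(x,N^{2}\eta)\,|\hat{h}(x)|^{2}\diff x.
\end{align}
The second quantity is the variance of the same statistic for the sine process of density $N^{2}/2\pi$, which is the density of the $k_{j}$. On mesoscopic scales it reduces to $2\int_{0}^{\infty}x|\hat{h}|^{2}\diff x$. The parameters $p$, $\eta$ and $\lambda$ may depend on $N$, and all limits are as $N\to\infty$. For $p\geq1$ we write $\tau=N/p$.

\begin{theorem}\label{thm1}
Let $1\leq p\leq N$ and $cN^{-2}\leq\eta\leq1$ for a fixed $c>0$. Then $\E\Var(\mc{L}\mid U_{0})=O(1)$. If moreover $\eta\tau\to0$, then
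\begin{align}
\E\Var(\mc{L}\mid U_{0})=\mc{V}_{\rm GUE}+o(1).
\end{align}
\end{theorem}

To describe the full variance, define
\begin{align}
\kappa_{p}(x)=\int_{0}^{x\wedge p}\left(1+\frac{x}{p-u}\right)^{-p}\diff u,\qquad\kappa_{\infty}(x)=\lim_{p\to\infty}\kappa_{p}(x)=xe^{-x}.
\end{align}

\begin{theorem}\label{thm2}
Let $1\leq p\leq N$, $\eta\to0$ and $\eta\geq cN^{-2}$ for a fixed $c>0$. Assume that $\hat{h}(0)\neq0$. Then
\begin{align}
\Var\mc{L}=(1+o(1))\bigl(\mc{V}_{\rm GUE}+\mc{B}\bigr),\qquad
\mc{B}=4\eta^{2}\tau^{3}\int_{0}^{\infty}\kappa_{p}(x)^{2}\,|\hat{h}(2\eta\tau x)|^{2}\diff x,\label{eq:thm2}
\end{align}
and $\mc{B}$ is of order $\min(\eta^{2}\tau^{3},\eta^{-1})$. In particular,
\begin{align}
\frac{\Var\mc{L}}{\mc{V}_{\rm GUE}}\to1\qquad\text{if and only if}\qquad\frac{p}{N\eta^{2/3}}\to\infty.
\end{align}
\end{theorem}

Below, $\|\cdot\|$ is the operator or Euclidean norm and $\|\cdot\|_{2}$ is the Hilbert--Schmidt norm. We always take $N$ large. Constants implicit in $\lesssim$ and $O(\cdot)$ do not depend on $N$, $p$, $\eta$, $\lambda$ or on running indices.

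\section{Trace Formula}\label{s:trace}

Poisson summation, applied to each eigenvalue of $S$, gives
\begin{align}
\mc{L}=\eta\hat{h}(0)N^{2}+2\Re\sum_{n\geq1}\eta\hat{h}(n\eta)e^{in\lambda}\tr S^{n}.
\end{align}
Identify the edge $(i,j)$ with $e_{i}\otimes e_{j}$. Then $S=F\mc{U}$, where $F$ exchanges the two tensor factors and $\mc{U}=\sum_{v}e_{v}e_{v}^{*}\otimes U^{(v)}$. For $0\leq j\leq p$ put
\begin{align}
P_{v}=e_{v}e_{v}^{*}\otimes1,\qquad\Pi_{j}=P_{1}+\dots+P_{j},\qquad D_{j}=(1-\Pi_{j})\,\mc{U}F.
\end{align}
The matrix $D_{j}$ is the evolution on the graph in which the vertices $1,\dots,j$ are \emph{open}, meaning that they absorb whatever reaches them. We have $\tr S^{n}=\tr D_{0}^{n}$, and $\E(\tr S^{n}\mid U_{0})=\tr D_{p}^{n}$ because non-constant monomials in the entries of $U_{1},\dots,U_{p}$ have mean zero.

The law of the model does not change if all unitaries are multiplied by a common phase. Hence homogeneous polynomials of different degrees in their entries are orthogonal, a fact we use repeatedly. It gives $\Var\mc{L}=\mc{V}_{\rm ind}+\mc{V}_{\rm sh}$, where
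\begin{align}
\mc{V}_{\rm ind}&=\E\Var(\mc{L}\mid U_{0})=2\eta^{2}\sum_{n\geq1}K(n)|\hat{h}(n\eta)|^{2},\qquad K(n)=\E|\tr D_{0}^{n}-\tr D_{p}^{n}|^{2},\label{eq:Vind}\\
\mc{V}_{\rm sh}&=\Var\E(\mc{L}\mid U_{0})=2\eta^{2}\sum_{n\geq1}\E|\tr D_{p}^{n}|^{2}\,|\hat{h}(n\eta)|^{2}.\label{eq:Vsh}
\end{align}
The second part can be computed exactly. Let $I_{k}=\{j:1\leq j\leq N-p<j+k\}$ and
\begin{align}
w_{j}(k)=\prod_{i=0}^{p-1}\frac{j+i}{j+i+k},\qquad\sigma_{k}=\sum_{j\in I_{k}}w_{j}(k).
\end{align}
Let $Q$ be the projection of $\C^{N}$ onto its last $N-p$ coordinates, and $T$ the corresponding corner of $U_{0}$.

\begin{lemma}\label{lem:shared}
For $0\leq p\leq N$ we have $\tr D_{p}^{n}=\tr T^{n}$ for odd $n$ and $\tr D_{p}^{2k}=(\tr T^{k})^{2}$ for $k\geq1$. Moreover,
\begin{align}
\E|\tr T^{k}|^{2}=\sigma_{k},\qquad\E|\tr T^{k}|^{4}=2\sigma_{k}^{2}+\sigma_{2k}-2\sum_{j\in I_{k}}w_{j}(k)^{2}.
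\end{align}
\end{lemma}
\begin{proof}
The first claim follows from $D_{p}=(Q\otimes U_{0})F$, $D_{p}^{2}=QU_{0}\otimes U_{0}Q$ and $\tr(A\otimes B)F=\tr AB$.

For a set $I$ of $N-p$ positive integers let $a_{I}(z)=\det(z_{i}^{j-1})_{i\leq N-p,\,j\in I}$, and let $I_{\circ}=\{1,\dots,N-p\}$. By \.Zyczkowski--Sommers \cite{ZS}, for $p\geq1$ the eigenvalues of $T$ have density proportional to $|a_{I_{\circ}}(z)|^{2}\prod_{i}(1-|z_{i}|^{2})^{p-1}$ on the unit polydisc. The $a_{I}$ are orthogonal for the product weight, and replacing an index $j$ by $j+k\notin I$ multiplies the squared norm by $w_{j}(k)$. For $p=0$ the same holds on the torus.

Multiplying $a_{I_{\circ}}$ by $\sum_{i}z_{i}^{k}$ gives the sum of all determinants in which one index $j$ is raised by $k$. These vanish unless $j\in I_{k}$, which proves the first formula. A second multiplication produces two kinds of terms. If two distinct indices of $I_{k}$ are raised, the coefficient is $2$. If the net effect is to replace $j\in I_{2k}$ by $j+2k$, the coefficient is $1$ when $j\in I_{k}$. Otherwise it is $1-2=-1$, since one can also raise both $j$ and $j+k$, at the cost of a transposition. Summing the squared norms proves the second formula.
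\end{proof}

For $p\geq1$ we have $w_{j}(k)\leq\int_{j+p-1}^{j+p}(1+k/y)^{-p}\diff y$, and therefore
\begin{align}
\sigma_{k}\leq\int_{(N-k)_{+}}^{N}\Bigl(1+\frac{k}{y}\Bigr)^{-p}\diff y=\tau\kappa_{p}(k/\tau),\qquad
\kappa_{p}(x)\leq\frac{x\wedge p}{(1+x/p)^{p}}\leq\min\Bigl(x,\frac{4}{1+x}\Bigr).\label{eq:sigma}
\end{align}
In particular,
\begin{align}
\sum_{k}\sigma_{k}^{2}\lesssim\tau^{3},\qquad\sum_{k}\sigma_{k}e^{-\eta k}\lesssim\tau^{2}\log\Bigl(2+\frac{1}{\eta\tau}\Bigr).\label{eq:sums}
\end{align}

\section{Proof of Theorem \ref{thm1}}\label{s:proof1}

The walks in \eqref{eq:Vind} can have length of order $N^{2}$, and we do not try to count them. Instead we start with all $p$ independent vertices open and close them one at a time. This writes the logarithm of the secular determinant as a martingale, in the spirit of the decomposition of Bourgade--Hughes--Nikeghbali--Yor \cite{BHNY} for a single Haar unitary. The variance of each increment is governed by the scattering matrix that the rest of the graph presents to the vertex being closed. We first analyse one increment. We then follow the scattering matrices while many vertices remain open, and finally through the last few steps.

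\subsection{A single vertex}

Let $U$ be Haar distributed in $\textup{U}(N)$. For $\|A\|<1$ define $f(A)=\log\det(1-UA)$ by its power series. For $\alpha>0$ and $0<\beta<1$ let
\begin{align}
\Psi(\Delta)=\frac{\det(1-\beta\Delta)}{\det(1+\alpha\Delta)},
\end{align}
and let $\iint$ denote integration over these $\alpha,\beta$. The next identity is of the kind given by Zirnbauer's colour--flavour transformation \cite{Zi}. We derive it by a character expansion, a method used for related integrals by Fyodorov--Khoruzhenko \cite{FKh}.

\begin{lemma}\label{lem:exact}
If $\|A\|,\|B\|<1$, then
\begin{align}
\E f(A)\overline{f(B)}=\iint\frac{\Psi(1-AB^{*})-\Psi(1)}{(\alpha+\beta)^{2}}.\label{eq:exact}
\end{align}
\end{lemma}
\begin{proof}
For $k\geq0$ and $0\leq l<N$ let $s_{kl}$ be the Schur function of the hook $(k+1,1^{l})$, and write $n=k+l+1$. We use the standard identities \cite[Chapter I]{Mac}
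\begin{gather*}
\tr X^{n}=\sum_{k+l+1=n}(-1)^{l}s_{kl}(X),\qquad s_{kl}(1)=\frac{(N+k)!}{n\,k!\,l!\,(N-l-1)!},\\
\frac{\det(1+vX)}{\det(1-uX)}=1+(u+v)\sum_{k,l}s_{kl}(X)u^{k}v^{l}.
\end{gather*}
By Schur orthogonality, the left side of \eqref{eq:exact} is $\sum_{k,l}s_{kl}(AB^{*})/(n^{2}s_{kl}(1))$. Next,
\begin{align*}
\frac{1}{n^{2}s_{kl}(1)}=\int_{0}^{1}\!\!\int_{0}^{\infty}\frac{u^{k}v^{l}}{u+v}\Bigl(\frac{1-u}{1+v}\Bigr)^{N}\diff v\diff u.
\end{align*}
Indeed, the integrand equals $Nu^{k}v^{l}\int_{u}^{1}(t-u)^{N-1}(t+v)^{-N-1}\diff t$, and rescaling $u,v$ by $t$ leaves $\int_{0}^{1}t^{n-1}\diff t$ times two beta integrals. Now sum over $k,l$ and substitute $u=\alpha/(1+\alpha)$, $v=\beta/(1-\beta)$. The bound $|s_{kl}(X)|\leq s_{kl}(1)\|X\|^{n}$ justifies the exchange of sum and integral. It also gives a locally uniform integrable majorant, so \eqref{eq:exact} may be differentiated under the integral sign.
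\end{proof}

For an $N\times N$ matrix $\Theta$ with $\|\Theta\|<1$ we write
\begin{align}
\mc{C}(\Theta)=\E|f(\Theta)|^{2},\qquad\Delta=1-\Theta^{*}\Theta,\qquad a=\tr\Delta,\qquad\mu=\|\Theta\|_{2}^{2}/N=1-a/N.
\end{align}
Define also
\begin{align}
\varphi(a,a')=\int_{0}^{\infty}\frac{y\wedge1}{y^{2}}\bigl(e^{-ay}-e^{-a'y}\bigr)\diff y.
\end{align}
The factor $y\wedge1$ will become the GUE form factor. By Frullani's integral, $|\varphi(a,a')|\leq|\log(a'/a)|$, and $\varphi(a,a')-\log(a'/a)\to0$ as $a,a'\to\infty$.

\begin{lemma}\label{lem:compare}
For two such matrices $\Theta$ and $\Theta'$,
\begin{align}
|\mc{C}(\Theta)-\mc{C}(\Theta')-\varphi(a,a')|\leq\frac{\|\Delta\|}{a}+\frac{\|\Delta'\|}{a'}.
\end{align}
\end{lemma}
\begin{proof}
Put $y=\alpha+\beta$; the image of $\diff\alpha\diff\beta$ is $(y\wedge1)\diff y$. An eigenvalue $\Delta_{i}$ of $\Delta$ contributes to $\Psi(\Delta)$ a factor between $(1-y\Delta_{i})_{+}$ and $(1+y\Delta_{i})^{-1}$. By concavity of the logarithm,
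\begin{align}
(1-by)_{+}^{a/b}\leq\Psi(\Delta)\leq(1+by)^{-a/b}\qquad\text{whenever }b\geq\|\Delta\|.\label{eq:sandwich}
\end{align}
The function $e^{-ay}$ obeys the same bounds. Since $\int_{0}^{\infty}[(1+y)^{-m}-(1-y)_{+}^{m}]\diff y/y=1/m$, we get $\iint|\Psi(\Delta)-e^{-ay}|/y^{2}\leq\|\Delta\|/a$. The claim follows from \eqref{eq:exact}.
\end{proof}

\begin{lemma}\label{lem:W}
Fix $\epsilon>0$, assume $\mu\leq1-\epsilon$, and let $W=(U^{*}-\Theta)^{-1}$. For all matrices $X$, $Y\geq0$ and $0\leq B\leq1$, with constants depending on $\epsilon$:
\begin{enumerate}[(i)]
\item $\E\tr WX=0$ and $\E|\tr WX|^{2}\lesssim\|X\|_{2}^{2}/N$;
\item $\E\|Y^{1/2}(W-U)\|_{2}^{2}\lesssim(\mu+N^{-1})\tr Y$;
\item $\E\bigl|\tr YWBW^{*}-a^{-1}\tr Y\tr B\bigr|\lesssim N^{-1/14}\tr Y$;
\item $\mc{C}(\Theta)=\mu+O(\mu^{2}+N^{-2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
By invariance of the Haar measure we may take $\Theta=\mathrm{diag}(\theta_{i})\geq0$. The derivative of $f$ at $\Theta$ in the direction $X$ is $-\tr WX$. Differentiate \eqref{eq:exact} once in $A$ and once in $B^{*}$. With $\Psi=\Psi(\Delta)$ and $\pi_{i}^{-1}=(1+\alpha\Delta_{i})(1-\beta\Delta_{i})$, we find
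\begin{align*}
\E W_{ii}\overline{W_{kk}}&=\theta_{i}\theta_{k}\iint\Psi\pi_{i}\pi_{k}\qquad(i\neq k),\\
\E|W_{ik}|^{2}&=\delta_{ik}\theta_{i}^{2}\iint\Psi\pi_{i}^{2}+\iint\frac{\Psi}{y^{2}}\left[\frac{\beta(1-\beta)}{(1-\beta\Delta_{i})(1-\beta\Delta_{k})}+\frac{\alpha(1+\alpha)}{(1+\alpha\Delta_{i})(1+\alpha\Delta_{k})}\right],
\end{align*}
and all other moments $\E W_{ik}\overline{W_{i'k'}}$ vanish. We use \eqref{eq:sandwich} with $b=1$, after cancelling factors $1-\beta\Delta_{i}$ against $\Psi$, together with $\max(1-\beta,\theta_{i}^{2})\leq1-\beta\Delta_{i}$. The product of $\Psi$ and the square bracket then lies between $y(1-y)_{+}^{a+1}$ and $y(1+y)^{1-a}$, so the last integral lies between $1/(a+2)$ and $1/(a-2)$. Likewise $\theta_{i}^{2}\Psi\pi_{i}^{2}$ and, for $i\neq k$, $\Psi\pi_{i}\pi_{k}$ are at most $(1+y)^{2-a}$. As $a\geq\epsilon N$,
\begin{align}
\E|W_{ik}|^{2}=a^{-1}+O(N^{-2}),\qquad\E W_{ii}\overline{W_{kk}}=O(\theta_{i}\theta_{k}N^{-2})\quad(i\neq k).\label{eq:Wcov}
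\end{align}
The terms of $W=\sum_{n\geq0}(U\Theta)^{n}U$ are centred and orthogonal. Thus \eqref{eq:Wcov} gives (i), and also
\begin{align}
\E\tr YWBW^{*}=a^{-1}\tr Y\tr B+O(N^{-1}\tr Y).\label{eq:mean}
\end{align}
The left side of (ii) equals $\E\tr YWW^{*}-\tr Y$, so (ii) follows.

For (iii), let $W_{t}=(U^{*}-t\Theta)^{-1}$ with $0<t<1$. Orthogonality, the inequality $(1-t^{n})^{2}\leq1-t^{2n}$ and \eqref{eq:mean} give
\begin{align*}
\E\|Y^{1/2}(W-W_{t})\|_{2}^{2}\leq\E\tr YWW^{*}-\E\tr YW_{t}W_{t}^{*}\lesssim(1-t+N^{-1})\tr Y.
\end{align*}
So replacing $W$ by $W_{t}$ changes $\tr YWBW^{*}$ by $O((1-t+N^{-1})^{1/2}\tr Y)$ in $L^{1}$. The function $U\mapsto\tr YW_{t}BW_{t}^{*}$ has Lipschitz constant $L\leq2(1-t)^{-3}\tr Y$ for $\|\cdot\|_{2}$, and the Poincar\'e inequality on $\textup{U}(N)$ \cite{MM} bounds its variance by $O(L^{2}/N)$. Take $1-t=N^{-1/7}$ and use \eqref{eq:mean}.

For (iv), the first term of $\mc{C}(\Theta)=\sum_{n}n^{-2}\E|\tr(U\Theta)^{n}|^{2}$ is $\mu$. The whole sum is at most $\E|\tr W\Theta|^{2}$, which is $\mu+O(\mu^{2}+\mu/N)$ by \eqref{eq:Wcov}.
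\end{proof}

\subsection{Open graphs}

For $1\leq j\leq p$ and $|z|<1$ define, on $\C^{j}\otimes\C^{N}$,
\begin{align}
R_{j}=(1-zD_{j})^{-1}\Pi_{j},\qquad\Theta^{(j)}=z\Pi_{j}FR_{j}.
\end{align}
This is the usual scattering matrix of an open quantum map \cite{FS}. It is measurable with respect to $\mc{F}_{j}=\sigma(U_{0},U_{j+1},\dots,U_{p})$, and we denote its $N\times N$ blocks by $\Theta^{(j)}_{uv}$. If $x=R_{j}\xi$, then $x=\xi+zD_{j}x$ is an orthogonal sum, so $\|x\|^{2}=\|\xi\|^{2}+|z|^{2}\|x\|^{2}-\|\Theta^{(j)}\xi\|^{2}$. That is,
\begin{align}
1-\Theta^{(j)*}\Theta^{(j)}=(1-|z|^{2})R_{j}^{*}R_{j},\label{eq:energy}
\end{align}
and in particular $\|\Theta^{(j)}\|<1$.

We now close vertex $j$. Write $\Theta=\Theta^{(j)}$ and $W=(U_{j}^{*}-\Theta_{jj})^{-1}$. Since $D_{j-1}=D_{j}+P_{j}\mc{U}F$, the vector $x=R_{j-1}\xi$ equals $R_{j}(\xi\oplus\xi_{j})$, where $\xi_{j}=U_{j}\sum_{v\leq j}\Theta_{jv}\xi_{v}$. Solving for $\xi_{j}$, we obtain
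\begin{align}
R_{j-1}=R_{j}\Xi,\qquad\Theta^{(j-1)}=\Pi_{j-1}\Theta\,\Xi,\qquad\Xi\xi=\xi\oplus W\sum_{v<j}\Theta_{jv}\xi_{v}.\label{eq:close}
\end{align}
For $Y\geq0$ on $\C^{j}\otimes\C^{N}$ and $v<j$, we will use the expansion
\begin{align}
\tr P_{v}\Xi^{*}Y\Xi=\tr Y_{vv}+2\Re\tr W\Theta_{jv}Y_{vj}+\tr Y_{jj}W\Theta_{jv}\Theta_{jv}^{*}W^{*}.\label{eq:expand}
\end{align}

From now on $z=r=e^{-\eta}$, and we display the dependence on $\eta$ when needed. We have
\begin{align*}
\det(1-zD_{j-1})=\det(1-zD_{j})\det(1-U_{j}\Theta^{(j)}_{jj}),
\end{align*}
and the logarithm of the last factor has mean zero given $\mc{F}_{j}$. Summing over $j$ and taking second moments gives
\begin{align}
\Lambda(\eta):=\sum_{n\geq1}\frac{K(n)}{n^{2}}e^{-2\eta n}=\sum_{j=1}^{p}\E\,\mc{C}_{j}(\eta),\qquad\mc{C}_{j}=\mc{C}(\Theta^{(j)}_{jj}).\label{eq:martingale}
\end{align}
Our goal is the limit of $\Lambda(\eta)-\Lambda(s\eta)$ for fixed $s>1$. Constants may depend on $s$.

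We track the transmission probabilities, and the losses in each column and row:
\begin{align}
M^{(j)}_{uv}=\frac{\|\Theta^{(j)}_{uv}\|_{2}^{2}}{N},\qquad\mu_{j}=M^{(j)}_{jj},\qquad\ell_{v}=1-\sum_{u}M^{(j)}_{uv},\qquad\ell'_{u}=1-\sum_{v}M^{(j)}_{uv}.
\end{align}
The vectors $\ell,\ell'$ depend on $j$ and are non-negative. Each has sum
\begin{align}
d_{j}=N^{-1}\tr(1-\Theta^{(j)*}\Theta^{(j)})=\delta\,\frac{\|R_{j}\|_{2}^{2}}{N^{2}}\in(0,j),\qquad\text{where }\delta=N(1-r^{2}).\label{eq:d}
\end{align}

\begin{lemma}\label{lem:harnack}
The ratios $d_{j}(\eta)/d_{j}(s\eta)$ and $(1-\mu_{j}(\eta))/(1-\mu_{j}(s\eta))$ lie in $[1/(2s),2s]$. Consequently $|\mc{C}_{j}(\eta)-\mc{C}_{j}(s\eta)|\leq2+\log2s$.
\end{lemma}
\begin{proof}
Both $\Theta^{(j)}/\sqrt{jN}$ and $\Theta^{(j)}_{jj}/\sqrt{N}$ are holomorphic maps $G$ from $\{\Re\eta>0\}$ into the unit ball of a Hilbert space. Harnack's inequality for $1-\Re\langle x,G\rangle$, with $x$ an arbitrary unit vector, shows that $1-\|G(\eta)\|$ and $1-\|G(s\eta)\|$ differ by a factor of at most $s$. This gives the first claim, and Lemma \ref{lem:compare} gives the second.
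\end{proof}

The next lemma uses a symmetry among the open vertices. Let $\mc{A}_{j}=\sigma(d_{j},\dots,d_{p})\subset\mc{F}_{j}$.

\begin{lemma}\label{lem:symmetry}
For $1\leq j\leq p$ the following hold.
\begin{enumerate}[(i)]
\item Conditionally on $\mc{A}_{j}$, each $\ell_{v}$ and $\ell'_{u}$ has mean $d_{j}/j$ and second moment at most $2d_{j}^{2}/j^{2}$. The product $\ell_{j}\ell'_{j}$ has mean $d_{j}^{2}/j^{2}$, and $\mu_{j}$ has mean $(j-d_{j})/j^{2}$ and second moment at most $2/j^{2}$.
\item If $j\geq2$, then $\Prob(\mu_{j}>1-\epsilon)\leq4\epsilon$ for all $\epsilon>0$.
\item The $j\times j$ matrix $H_{uv}=M^{(j)}_{uv}-(1-\ell_{v})/j$ satisfies $\E\|H\|^{4}\lesssim1/j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $\Theta=\Theta^{(j)}$ is the direct sum of $zF$ on $\C^{j}\otimes\C^{j}$ and a matrix $\tilde{\Theta}$ on $\C^{j}\otimes\C^{N-j}$. Given $V,V'\in\textup{U}(j)$, replace $U_{w}$ by $(V\oplus1)U_{w}(V'\oplus1)$ for $w=0,j+1,\dots,p$. This preserves their joint law. It affects a wave only as it enters or leaves the closed vertices, so it sends $\tilde{\Theta}$ to $(V\otimes1)\tilde{\Theta}(V'\otimes1)$. For the same reason it leaves every $d_{i}$ with $i\geq j$ unchanged. Hence, conditionally on $\mc{A}_{j}$, $M^{(j)}$ has the law of
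\begin{align}
\bigl(\langle x_{u},\Phi(y_{v}y_{v}^{*})x_{u}\rangle\bigr)_{u,v},\qquad\Phi(X)=N^{-1}\tr_{2}\Theta(X\otimes1)\Theta^{*}.
\end{align}
Here $\tr_{2}$ is the trace over the second factor, and $(x_{u})$, $(y_{v})$ are uniform orthonormal bases of $\C^{j}$, independent of each other and of the graph. (The summand $zF$ contributes $r^{2}/N$ to each entry in any pair of bases.) The map $\Phi$ is positive, with $\Phi(1)\leq1$ and $\Phi^{*}(1)\leq1$. It contracts $\|\cdot\|_{2}$, because $\|\tr_{2}Z\|_{2}\leq\sqrt{N}\|Z\|_{2}$.

For $Z\geq0$ and a uniform unit vector $x$, the ratio $\langle x,Zx\rangle/\tr Z$ is a convex combination of $\mathrm{Beta}(1,j-1)$ variables. Its mean is $1/j$ and its $m$-th moment is at most $m!/j^{m}$. Since $\ell_{v}=\langle y_{v},(1-\Phi^{*}(1))y_{v}\rangle$ and $\ell'_{u}=\langle x_{u},(1-\Phi(1))x_{u}\rangle$, this proves (i). For $j\geq2$ and $\epsilon<1/2$, convexity also gives $\E(\mu_{j}-1+2\epsilon)_{+}\leq4\epsilon^{2}$, whence (ii).

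For (iii), we have $H_{uv}=\langle x_{u},\rho_{v}x_{u}\rangle$, where $\rho_{v}$ is the traceless part of $\Phi(y_{v}y_{v}^{*})$. As $\E H_{uv}^{4}\lesssim j^{-4}$, each row $H_{u}$ satisfies $\E\|H_{u}\|^{4}\lesssim j^{-2}$. For $u'\neq u$ we have $\langle H_{u},H_{u'}\rangle=\langle x_{u'},Zx_{u'}\rangle$, where $Z=\sum_{v}H_{uv}\rho_{v}$ is traceless and $\|Z\|_{2}\leq\|H_{u}\|$. Given $x_{u}$, the vector $x_{u'}$ is uniform on the sphere of $x_{u}^{\perp}$, so
\begin{align*}
\E\langle H_{u},H_{u'}\rangle^{2}\leq\E\,\frac{\langle x_{u},Zx_{u}\rangle^{2}+\|Z\|_{2}^{2}}{j(j-1)}\lesssim j^{-3}.
\end{align*}
Summing over all $u,u'$ gives $\E\tr(HH^{T})^{2}\lesssim1/j$.
\end{proof}

The starting point of the recursion is the graph with all $p$ vertices open.

\begin{lemma}\label{lem:start}
If $\eta\tau\to0$ and $\eta\geq cN^{-2}$, then $d_{p}/\delta\to1$ in probability.
\end{lemma}
\begin{proof}
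Let $G=(1-rD_{p})^{-1}$. Since $\Pi_{p}=1-D_{p}D_{p}^{*}$ and $G(1-r^{2}D_{p}D_{p}^{*})G^{*}=G+G^{*}-1$,
\begin{align}
\|R_{p}\|_{2}^{2}=N^{2}+2\Re\tr(G-1)-(1-r^{2})\|GD_{p}\|_{2}^{2}.\label{eq:delay}
\end{align}
By Lemma \ref{lem:shared} and \eqref{eq:sums}, $\E|\tr(G-1)|^{2}\lesssim N^{3}$. For the last term put $g=(1-r^{2}U_{0}Q)^{-1}$. From $\|D_{p}^{2k+1}\|_{2}^{2}\leq\|D_{p}^{2k}\|_{2}^{2}\leq N\|(U_{0}Q)^{k}\|_{2}^{2}$ and orthogonality we get $\E\|G\|_{2}^{2}\leq2N\,\E\|g\|_{2}^{2}$.

Let $Z=gg^{*}$ and $P=1-Q$. The derivative of $Z$ along $U_{0}\mapsto e^{tX}U_{0}$, for anti-Hermitian $X$, is $gXZ-ZXg^{*}$. This has mean zero, and by linearity the same is true for every $X$. Take $X=e_{i}e_{k}^{*}$, multiply on the right by $P$, and sum the $(i,k)$ entries. Since $gP=P$, we obtain
\begin{align*}
\E\bigl[\tr g\,\tr ZP\bigr]=\E\bigl[\tr Z\,\tr g^{*}P\bigr]=p\,\E\|g\|_{2}^{2}.
\end{align*}
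Moreover $0\leq\tr ZP\leq\tr g^{*}(1-r^{4}Q)g=2\Re\tr g-N$. Taking real parts,
\begin{align*}
p\,\E\|g\|_{2}^{2}\leq\E\bigl[\Re\tr g\,(2\Re\tr g-N)\bigr]=N^{2}+\sum_{k}\sigma_{k}r^{4k}.
\end{align*}
By \eqref{eq:sums}, the last term of \eqref{eq:delay} has mean $O\bigl(N^{2}\eta\tau\log(2+1/(\eta\tau))\bigr)=o(N^{2})$. The claim follows from \eqref{eq:d}.
\end{proof}

\subsection{Closing the vertices}

Define the random number $\hat{\delta}>0$ by $1/d_{p}=1/p+1/\hat{\delta}$, and put
\begin{align}
y_{j}=\log(j/d_{j}),\qquad\bar{y}_{j}=\log(1+j/\hat{\delta}),
\end{align}
so that $y_{p}=\bar{y}_{p}$. We show that $y_{j}$ stays close to $\bar{y}_{j}$ while many vertices remain open.

\begin{lemma}\label{lem:flow}
For $1\leq j\leq p$ and all $\eta>0$, we have $\E\bigl[|y_{j}-\bar{y}_{j}|\wedge1\bigr]\lesssim j^{-1/4}$.
\end{lemma}
\begin{proof}
Consider one step with $j\geq2$, and abbreviate $d=d_{j}$, $\mu=\mu_{j}$, $\Theta=\Theta^{(j)}$. Let $Y=1-\Theta^{*}\Theta$. By \eqref{eq:energy} and \eqref{eq:close}, $Nd_{j-1}=\tr\Xi^{*}Y\Xi$. Summing \eqref{eq:expand} over $v<j$ gives
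\begin{align}
d_{j-1}=d-\ell_{j}+\zeta+q,\qquad\zeta=\frac{2}{N}\Re\tr WX,\qquad q=\frac{1}{N}\tr Y_{jj}WBW^{*},\label{eq:step}
\end{align}
where $X=\sum_{v<j}\Theta_{jv}Y_{vj}$ and $B=\sum_{v<j}\Theta_{jv}\Theta_{jv}^{*}\leq1$. We have
\begin{align}
\tr Y_{jj}=N\ell_{j},\qquad\tr B=N(1-\ell'_{j}-\mu),\qquad\|X\|_{2}^{2}\leq\|Y\|\tr Y_{jj}\leq N^{2}d\,\ell_{j}.\label{eq:sizes}
\end{align}
Let $q_{0}$ be $q$ with $W$ replaced by $U_{j}$. Then $0\leq q_{0}\leq\ell_{j}$ and $\E(q_{0}\mid\mc{F}_{j})=\ell_{j}(1-\ell'_{j}-\mu)$. Define $\omega_{j}$ by $d_{j-1}=d\,(1-d/j^{2}+\omega_{j})$. On the event $\Omega=\{\mu\leq1/2\}$ we have $d\,\omega_{j}=\chi+\rho$, where
\begin{align*}
\chi=\Bigl(\frac{d^{2}}{j^{2}}-\ell_{j}\ell'_{j}\Bigr)+\bigl(q_{0}-\E(q_{0}\mid\mc{F}_{j})\bigr)+\zeta1_{\Omega},\qquad\rho=(q-q_{0}-\ell_{j}\mu)1_{\Omega}.
\end{align*}
On $\Omega$, Lemma \ref{lem:W}(i),(ii) give $\E(\zeta^{2}\mid\mc{F}_{j})\lesssim d\,\ell_{j}/N$ and $\E(|q-q_{0}|\mid\mc{F}_{j})\lesssim\ell_{j}(\mu+N^{-1})^{1/2}$. By Lemma \ref{lem:symmetry}(i) and $j\leq N$, it follows that conditionally on $\mc{A}_{j}$,
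\begin{align*}
\E\chi=0,\qquad\E\chi^{2}\lesssim d^{2}j^{-2},\qquad\E|\rho|\lesssim d\,j^{-3/2},\qquad\Prob(\Omega^{c})\lesssim j^{-2}.
\end{align*}
Let $\tilde{\omega}_{j}$ be the point of $[-1/4,1/4]$ nearest to $\omega_{j}$; it is $\mc{A}_{j-1}$-measurable. The same truncation of $\chi/d$ differs from $\tilde{\omega}_{j}$ by at most $|\rho|/d+1_{\Omega^{c}}$, and from $\chi/d$ by at most $4\chi^{2}/d^{2}$. Therefore
\begin{align}
|\E(\tilde{\omega}_{j}\mid\mc{A}_{j})|+\E(\tilde{\omega}_{j}^{2}\mid\mc{A}_{j})+\Prob(\tilde{\omega}_{j}\neq\omega_{j})\lesssim j^{-3/2}.\label{eq:omega}
\end{align}

Now fix $j\geq1$. Outside an event of probability $O(j^{-1/2})$ we have $\omega_{i}=\tilde{\omega}_{i}$ for all $i>j$, and then
\begin{align*}
y_{i-1}=y_{i}-\frac{1-e^{-y_{i}}}{i}-\tilde{\omega}_{i}+O(i^{-2}+\tilde{\omega}_{i}^{2}),\qquad
\bar{y}_{i-1}=\bar{y}_{i}-\frac{1-e^{-\bar{y}_{i}}}{i}+O(i^{-2}).
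\end{align*}
As $y_{i},\bar{y}_{i}\geq0$, subtraction gives $y_{i-1}-\bar{y}_{i-1}=c_{i}(y_{i}-\bar{y}_{i})+\epsilon_{i}$, with $0\leq c_{i}\leq1$ and $\epsilon_{i}=-\tilde{\omega}_{i}+O(i^{-2}+\tilde{\omega}_{i}^{2})$. Summation by parts yields
\begin{align*}
|y_{j}-\bar{y}_{j}|\leq2\max_{k\geq j}\Bigl|\sum_{k<i\leq p}\epsilon_{i}\Bigr|.
\end{align*}
By \eqref{eq:omega} and Doob's inequality for the martingale with increments $\tilde{\omega}_{i}-\E(\tilde{\omega}_{i}\mid\mc{A}_{i})$, $i=p,p-1,\dots$, the right side is $O(j^{-1/4})$ in $L^{1}$.
\end{proof}

This determines all but boundedly many terms of \eqref{eq:martingale}.

\begin{lemma}\label{lem:tail}
For $1\leq J\leq p$ let $\psi_{J}(\eta)=\log\bigl((p+\hat{\delta})/(J+\hat{\delta})\bigr)$. Then $|\psi_{J}(\eta)-\psi_{J}(s\eta)|\leq\log2s$, and
\begin{align}
\Lambda(\eta)-\Lambda(s\eta)=\sum_{j\leq J}\E\bigl[\mc{C}_{j}(\eta)-\mc{C}_{j}(s\eta)\bigr]+\E\bigl[\psi_{J}(\eta)-\psi_{J}(s\eta)\bigr]+O(J^{-1/4}),\label{eq:split}
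\end{align}
with no error term if $J=p$. In particular, $\Lambda(\eta)-\Lambda(s\eta)=O(1)$.
\end{lemma}
\begin{proof}
We have $\psi_{J}=y_{p}-\log\bigl(1+\frac{J}{p}(e^{y_{p}}-1)\bigr)$, which is a $1$-Lipschitz function of $y_{p}$. Hence Lemma \ref{lem:harnack} gives the first claim. Next,
\begin{align*}
\mc{C}_{j}(\eta)-\mc{C}_{j}(s\eta)=\mu_{j}(\eta)-\mu_{j}(s\eta)+O\bigl(\mu_{j}(\eta)^{2}+\mu_{j}(s\eta)^{2}+N^{-2}\bigr).
\end{align*}
This follows from Lemma \ref{lem:W}(iv) if both values of $\mu_{j}$ are at most $1/2$, and from Lemma \ref{lem:harnack} otherwise. The error has mean $O(j^{-2})$. By Lemmas \ref{lem:symmetry}(i) and \ref{lem:flow},
\begin{align*}
\E\mu_{j}=\E\,\frac{1-e^{-y_{j}}}{j}=\E\,\frac{1}{j+\hat{\delta}}+O(j^{-5/4}).
\end{align*}
Summing over $j>J$ proves \eqref{eq:split}. For the last claim take $J=1$ and use Lemma \ref{lem:harnack}.
\end{proof}

\begin{lemma}\label{lem:last}
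Assume $\eta\tau\to0$, $\eta\geq cN^{-2}$ and $\delta\to\delta_{\infty}\in[0,\infty]$. Fix $j\leq p$. If $\delta_{\infty}=0$, then $d_{j}/\delta\to1$ in probability. If $\delta_{\infty}>0$, then $\mu_{j}\to1/(j+\delta_{\infty})$ in probability.
\end{lemma}
\begin{proof}
Since $\delta/p\leq2\eta\tau\to0$, Lemma \ref{lem:start} gives $\hat{\delta}/\delta\to1$ in probability. For fixed $2\leq i\leq p$, the variable $1/(1-\mu_{i})$ is tight by Lemma \ref{lem:symmetry}(ii). Apply Lemma \ref{lem:W}(i),(iii) to \eqref{eq:expand} with $Y=\Theta^{(i)*}P_{u}\Theta^{(i)}$, and to \eqref{eq:step}, using \eqref{eq:sizes}. With $o(1)$ meaning convergence in probability, we obtain
\begin{align}
M^{(i-1)}_{uv}=M^{(i)}_{uv}+\frac{M^{(i)}_{ui}M^{(i)}_{iv}}{1-\mu_{i}}+o(1),\qquad d_{i-1}=d_{i}-\frac{\ell_{i}\ell'_{i}}{1-\mu_{i}}+o(1)\,d_{i}.\label{eq:schur}
\end{align}

\emph{The case $\delta_{\infty}=0$.} We may assume that $p$ is constant or tends to infinity. Fix $m$ with $j\leq m\leq p$. By Lemma \ref{lem:flow}, $|\log(d_{m}/\delta)|\leq2m^{-1/8}$ outside an event of probability $O(m^{-1/8})+o(1)$. When this holds $d_{m}\to0$, and since $\ell_{i}\ell'_{i}\leq d_{i}^{2}$, \eqref{eq:schur} gives $d_{j}/d_{m}\to1$. If $p\to\infty$ we now let $m\to\infty$. If $p$ is constant we take $m=p$ and use Lemma \ref{lem:start} in place of Lemma \ref{lem:flow}.

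\emph{The case $0<\delta_{\infty}<\infty$.} Here $p\to\infty$. Take any subsequential limit in law of $(M^{(i)})_{i\geq1}$, and keep the same notation for the limit. By \eqref{eq:schur}, each $1-M^{(i-1)}$ is the Schur complement of the almost surely non-zero last diagonal entry of $1-M^{(i)}$. So whenever $m\geq j$ and $1-M^{(m)}$ is invertible, the top left $j\times j$ block of its inverse is $(1-M^{(j)})^{-1}$.

Let $m\to\infty$. By Lemmas \ref{lem:symmetry} and \ref{lem:flow}, the quantities attached to $M^{(m)}$ satisfy $d_{m}\to\delta_{\infty}$ and $\|H\|,\|\ell\|,\|\ell'\|\to0$ in probability. If $\one$ is the all-ones vector, then
\begin{align*}
M^{(m)}=H+m^{-1}\one(\one-\ell)^{T},\qquad\one^{T}H=0,\qquad\|H\one\|=\|m^{-1}d_{m}\one-\ell'\|\leq\|\ell'\|.
\end{align*}
With $\Gamma=(1-H)^{-1}$, the Sherman--Morrison formula gives, with probability tending to one,
\begin{align*}
(1-M^{(m)})^{-1}=\Gamma+\frac{(\one+\Gamma H\one)(\one-\Gamma^{T}\ell)^{T}}{d_{m}+\ell^{T}\Gamma H\one}.
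\end{align*}
The top left block tends to $1+\one\one^{T}/\delta_{\infty}$. Hence $M^{(j)}=\one\one^{T}/(j+\delta_{\infty})$ almost surely.

\emph{The case $\delta_{\infty}=\infty$.} By orthogonality $\E\mu_{j}$ is a power series in $r^{2}$ with non-negative coefficients, so it decreases in $\eta$. The previous case shows that $\limsup\E\mu_{j}\leq1/(j+b)$ for every $b>0$.
\end{proof}

\begin{lemma}\label{lem:laplace}
If $\eta\tau\to0$ and $N^{2}\eta\to t\in(0,\infty]$, then for every $s>1$,
\begin{align}
\Lambda(\eta)-\Lambda(s\eta)\to\int_{0}^{\infty}\frac{x\wedge t}{x^{2}}\bigl(e^{-2x}-e^{-2sx}\bigr)\diff x.
\end{align}
\end{lemma}
\begin{proof}
The right side is $\varphi(2t,2st)$ if $t<\infty$ and $\log s$ if $t=\infty$. Passing to a subsequence, we assume that $\delta\to\delta_{\infty}$ and that $p$ is constant or tends to infinity. We use \eqref{eq:split} with $J=p$ in the former case, and let $J\to\infty$ after $N\to\infty$ in the latter. All the differences in \eqref{eq:split} are bounded, so it suffices to find their limits in probability. Note that $\delta(s\eta)/\delta(\eta)\to s$, and recall that $\hat{\delta}/\delta\to1$.

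Suppose first that $0<\delta_{\infty}<\infty$, so that $t=\infty$. Lemma \ref{lem:last} gives $\prod_{j\leq J}(1-\mu_{j})\to\delta_{\infty}/(J+\delta_{\infty})$. By Lemma \ref{lem:compare}, the two terms of \eqref{eq:split} tend to
\begin{align*}
\log s+\log\frac{J+\delta_{\infty}}{J+s\delta_{\infty}}\qquad\text{and}\qquad\log\frac{J+s\delta_{\infty}}{J+\delta_{\infty}}.
\end{align*}
If $\delta_{\infty}=\infty$, they tend to $0$ and $\log s$ in the same way. In both cases the sum is $\log s$.

Now let $\delta_{\infty}=0$. Then $\psi_{J}(\eta)-\psi_{J}(s\eta)\to0$. For fixed $j\geq2$, orthogonality and Lemma \ref{lem:last} give
\begin{align*}
\E\|\Theta^{(j)}(\eta)-\Theta^{(j)}(s\eta)\|_{2}^{2}\leq\E\|\Theta^{(j)}(\eta)\|_{2}^{2}-\E\|\Theta^{(j)}(s\eta)\|_{2}^{2}\leq N\,\E d_{j}(s\eta)=o(N).
\end{align*}
Thus $\mu_{j}(\eta)-\mu_{j}(s\eta)\to0$, and so $\mc{C}_{j}(\eta)-\mc{C}_{j}(s\eta)\to0$ by Lemmas \ref{lem:compare} and \ref{lem:symmetry}(ii).

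Only the last vertex remains. For $\Theta^{(1)}$ we have $a=Nd_{1}=2N^{2}\eta\,(1+o(1))$, and similarly at $s\eta$. Lemma \ref{lem:compare} completes the proof provided $\|\Delta\|/a\to0$ at both points. This is clear if $t=\infty$. If $t<\infty$, by \eqref{eq:energy} we must show that $\|R_{1}(\eta)\|=o(N)$; the argument at $s\eta$ is the same. Since $\Pi_{1}=1-D_{1}D_{1}^{*}$,
\begin{align*}
\E\|R_{1}(\eta)\|_{2}^{2}\leq\sum_{n\geq0}\E\bigl(\|D_{1}^{n}\|_{2}^{2}-\|D_{1}^{n+1}\|_{2}^{2}\bigr)\leq N^{2}.
\end{align*}
At the larger scale $\eta'=N^{-3/2}$, Lemma \ref{lem:last} and Fatou's lemma give $\E\|R_{1}(\eta')\|_{2}^{2}\geq N^{2}-o(N^{2})$. By orthogonality again, $\E\|R_{1}(\eta)-R_{1}(\eta')\|_{2}^{2}=o(N^{2})$. Finally $\|R_{1}(\eta')\|^{2}\lesssim N^{3/2}$ by \eqref{eq:energy}, so $\|R_{1}(\eta)\|=o(N)$ in probability.
\end{proof}

We can now prove Theorem \ref{thm1}. Let $\nu_{N}$ be the measure with mass $K(n)/n^{2}$ at $n\eta$. Then
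\begin{align}
\Lambda(s\eta)=\int e^{-2sx}\diff\nu_{N}(x),\qquad\mc{V}_{\rm ind}=2\int x^{2}|\hat{h}(x)|^{2}\diff\nu_{N}(x).
\end{align}
The function $x^{2}|\hat{h}(x)|^{2}/(e^{-2x}-e^{-4x})$ is bounded and continuous on $[0,\infty)$. Hence $\mc{V}_{\rm ind}\lesssim\Lambda(\eta)-\Lambda(2\eta)\lesssim1$ by Lemma \ref{lem:tail}. If $\eta\tau\to0$, pass to a subsequence on which $N^{2}\eta\to t\in(0,\infty]$. By Lemma \ref{lem:laplace}, the masses and Laplace transforms of the measures $(e^{-2x}-e^{-4x})\diff\nu_{N}$ converge to those of $(e^{-2x}-e^{-4x})(x\wedge t)x^{-2}\diff x$. These measures therefore converge weakly, and $\mc{V}_{\rm ind}\to2\int_{0}^{\infty}(x\wedge t)|\hat{h}|^{2}\diff x=\lim\mc{V}_{\rm GUE}$. \qed

\section{Proof of Theorem \ref{thm2}}\label{s:proof2}

By \eqref{eq:Vsh}, Lemma \ref{lem:shared} and $w_{j}(k)\leq1$,
\begin{align}
\mc{V}_{\rm sh}=\mc{B}'+O\Bigl(\eta^{2}\sum_{k\lesssim1/\eta}\sigma_{k}\Bigr),\qquad\mc{B}'=4\eta^{2}\sum_{k\geq1}\sigma_{k}^{2}\,|\hat{h}(2k\eta)|^{2}.\label{eq:Bprime}
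\end{align}
The error is always $O(1)$ because $\sigma_{k}\leq k$, and it is $o(1)$ when $\eta\tau\to0$ by \eqref{eq:sums}.

For $x\leq1$ we have $\kappa_{p}(x)\geq x(1-x/p)^{p}\geq x(1-x)$. Together with \eqref{eq:sigma} and $\hat{h}(0)\neq0$, this shows that $\mc{B}$ is of order $\eta^{2}\tau^{3}$ if $\eta\tau\leq1$, and of order $\eta^{-1}$ if $\eta\tau\geq1$. Also $\mc{V}_{\rm GUE}$ is of order one.

We claim that $\mc{B}'=\mc{B}+o(1+\mc{B})$. By passing to subsequences, it is enough to treat three cases.
\begin{itemize}
\item \emph{$\tau$ is bounded.} Then $\mc{B}$ and $\mc{B}'$ are both $O(\eta^{2})$.
\item \emph{$\tau\to\infty$, $\eta\tau\to b<\infty$ and $p\to p_{\infty}\in\mathbb{N}\cup\{\infty\}$.} If $k/\tau\to x>0$, then $\sigma_{k}/\tau\to\kappa_{p_{\infty}}(x)$. For constant $p$ this is the convergence of a Riemann sum to the integral in \eqref{eq:sigma}. For $p\to\infty$, the set $I_{k}$ consists of $k$ indices $j=N(1+o(1))$, and $w_{j}(k)\to e^{-x}$ uniformly on it. By \eqref{eq:sigma} and dominated convergence, $\mc{B}/(\eta^{2}\tau^{3})$ and $\mc{B}'/(\eta^{2}\tau^{3})$ both tend to $4\int_{0}^{\infty}\kappa_{p_{\infty}}(x)^{2}|\hat{h}(2bx)|^{2}\diff x>0$.
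\item \emph{$\eta\tau\to\infty$.} Only $k\lesssim1/\eta=o(\tau)$ contribute. For these, $w_{j}(k)\geq1-pk/j$ shows that $\sigma_{k}=k(1+o(1))$ uniformly. Likewise $\kappa_{p}(x)=x(1+o(1))$ on the relevant range. Hence $\mc{B}$ and $\mc{B}'$ are both asymptotic to $(2\eta)^{-1}\int_{0}^{\infty}x^{2}|\hat{h}|^{2}\diff x$.
\end{itemize}

If $\eta\tau\to0$, then \eqref{eq:thm2} follows from the claim, \eqref{eq:Bprime} and Theorem \ref{thm1}. If $\eta\tau$ is bounded below, then $\mc{B}\to\infty$, while $\mc{V}_{\rm ind}$, $\mc{V}_{\rm GUE}$ and the error in \eqref{eq:Bprime} are bounded, so \eqref{eq:thm2} holds again. Every sequence has a subsequence of one of these two kinds. Finally, $\Var\mc{L}/\mc{V}_{\rm GUE}\to1$ exactly when $\mc{B}\to0$, that is, when $\eta^{2}N^{3}/p^{3}\to0$. \qed

\section{Further Remarks}\label{s:remarks}

\subsection{The critical window}
Let $N^{-3/2}\ll\eta\ll1$ and $p\sim\gamma N\eta^{2/3}$ with $\gamma>0$ fixed. Then $p\to\infty$ and $\eta\tau\to0$. Since $\int_{0}^{\infty}\kappa_{\infty}^{2}=1/4$, Theorem \ref{thm2} gives, for $\hat{h}(0)\neq0$,
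\begin{align}
\Var\mc{L}\to2\int_{0}^{\infty}x|\hat{h}(x)|^{2}\diff x+\frac{|\hat{h}(0)|^{2}}{\gamma^{3}}.
\end{align}
The simulations in \cite{MO} use $h(u)=(\sin u/u)^{2}$ and $\eta=N^{-0.49}$. For this choice the limit is $1/6+1/(4\gamma^{3})$, and the critical proportion $p/N$ is of order $N^{-49/150}$. The extra term depends on $h$ only through its integral, as one would expect if the shared unitary randomly shifts the local density of eigenvalues.

\subsection{One independent vertex}
For $p=0$, Lemma \ref{lem:shared} gives $\sigma_{k}=k\wedge N$. When $\eta\ll N^{-1}$ it follows that
\begin{align}
\Var\mc{L}\sim2N^{2}\eta\int_{0}^{\infty}|\hat{h}(x)|^{2}\diff x=\frac{N^{2}\eta}{2\pi}\int h(u)^{2}\diff u,
\end{align}
which is the variance for a Poisson process. For $p=1$, $\hat{h}(0)\neq0$ and $N^{-2}\lesssim\eta\ll N^{-1}$, we have instead
\begin{align}
\Var\mc{L}\sim\mc{V}_{\rm GUE}+4N^{3}\eta^{2}|\hat{h}(0)|^{2}\int_{0}^{\infty}\kappa_{1}(x)^{2}\diff x.
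\end{align}
So one independent vertex produces the GUE variance in windows holding $o(\sqrt{N})$ eigenvalues, and in no larger mesoscopic windows.

\subsection{Scope of the results}
We have treated second moments only, and do not prove a central limit theorem or the convergence of higher correlation functions. Equal lengths, loops and a common ordering of the neighbours are what give $D_{p}^{2}$ its tensor product form, and we make no claim about the threshold without them. If $\hat{h}(0)=0$, Theorem \ref{thm1} and the exact formula for $\mc{V}_{\rm sh}$ in Section \ref{s:trace} still apply, but Theorem \ref{thm2} does not.

\begin{thebibliography}{99}

\bibitem{BGS} O. Bohigas, M. J. Giannoni and C. Schmit. Characterization of chaotic quantum spectra and universality of level fluctuation laws. \emph{Phys. Rev. Lett.} 52 (1984), 1.

\bibitem{BHNY} P. Bourgade, C. P. Hughes, A. Nikeghbali and M. Yor. The characteristic polynomial of a random unitary matrix: a probabilistic approach. \emph{Duke Math. J.} 145 (2008), 45.

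\bibitem{FK} F. Fritzsch and M. F. I. Kieler. Universal spectral correlations in interacting chaotic few-body quantum systems. arXiv:2302.08983.

\bibitem{FKh} Y. V. Fyodorov and B. A. Khoruzhenko. A few remarks on colour--flavour transformations, truncations of random unitary matrices, Berezin reproducing kernels and Selberg-type integrals. \emph{J. Phys. A} 40 (2007), 669.

\bibitem{FS} Y. V. Fyodorov and H.-J. Sommers. Spectra of random contractions and scattering theory for discrete-time quantum systems. \emph{JETP Lett.} 72 (2000), 422.

\bibitem{KSc} T. Kottos and H. Schanz. Quantum graphs: a model for quantum chaos. \emph{Physica E} 9 (2001), 523.

\bibitem{KSm} T. Kottos and U. Smilansky. Quantum chaos on graphs. \emph{Phys. Rev. Lett.} 79 (1997), 4794.

\bibitem{Mac} I. G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Second edition, Oxford University Press, 1995.

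\bibitem{MO} A. Maltsev and M. Osman. Mesoscopic linear statistics for two ensembles of quantum graphs. arXiv:2607.02356. Section numbers refer to the version with this title.

\bibitem{MM} E. S. Meckes and M. W. Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.} 18 (2013), no. 78.

\bibitem{ST} S. Severini and G. Tanner. Regular quantum graphs. \emph{J. Phys. A} 37 (2004), 6675.

\bibitem{STLKB} S. C. L. Srivastava, S. Tomsovic, A. Lakshminarayan, R. Ketzmerick and A. B\"acker. Universal scaling of spectral fluctuation transitions for interacting chaotic systems. \emph{Phys. Rev. Lett.} 116 (2016), 054101.

\bibitem{SYY} B. Stone, F. Yang and J. Yin. A random matrix model towards the quantum chaos transition conjecture. arXiv:2312.07297.

\bibitem{TSKZZ} T. Tkocz, M. Smaczy\'nski, M. Ku\'s, O. Zeitouni and K. \.Zyczkowski. Tensor products of random unitary matrices. \emph{Random Matrices Theory Appl.} 1 (2012), 1250009.

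\bibitem{Zi} M. R. Zirnbauer. Supersymmetry for systems with unitary disorder: circular ensembles. \emph{J. Phys. A} 29 (1996), 7113.

\bibitem{ZS} K. \.Zyczkowski and H.-J. Sommers. Truncations of random unitary matrices. \emph{J. Phys. A} 33 (2000), 2045.

\end{thebibliography}

\end{document}
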